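\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}

\newcommand{\Sn}{\mathfrak{S}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\da}{\mathrm{da}}
\newcommand{\dd}{\mathrm{dd}}
\newcommand{\lma}{\mathrm{lma}}
\newcommand{\rma}{\mathrm{rma}}
\newcommand{\inv}{\mathrm{inv}}

\begin{document}

\title[The $q$-Stirling-Eulerian product formula]{A short proof of the product formula for the $q$-Stirling-Eulerian polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2024, Dong, Lin and Pan found an infinite product for the generating function of permutations by valleys, peaks, double ascents, double descents, left-to-right maxima, right-to-left maxima and inversions. Their result is a $q$-analog of a formula of Ji, and its proof rests on Gessel's theory of $q$-composition and on a theorem of Pan and Zeng. In this paper, we give a short proof that needs neither. Cutting a permutation at its greatest letter yields four equations, from which the product telescopes. The formulas of Pan--Zeng and of Ji follow from the same equations.
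\end{abstract}

\maketitle

\section{Introduction}

Dong, Lin and Pan~\cite{DLP} applied Gessel's $q$-compositional formula~\cite{Ge} to count permutations by inversions jointly with six statistics of Eulerian and Stirling type. Our aim is to prove their formula directly from the definitions. We first fix notation and recall the results concerned.

Write $\Sn_n$ for the set of permutations of $[n]=\{1,\ldots,n\}$, viewed as words; $\Sn_0$ consists of the empty word. An \emph{inversion} of $\sigma=\sigma_1\cdots\sigma_n$ is a pair $i<j$ with $\sigma_i>\sigma_j$. A letter is a \emph{left-to-right} (resp., \emph{right-to-left}) \emph{maximum} if it exceeds all letters to its left (resp., right). These three kinds of objects are counted by $\inv(\sigma)$, $\lma(\sigma)$ and $\rma(\sigma)$.

\begin{defi}
Once boundary values $\sigma_0$ and $\sigma_{n+1}$ are chosen, each letter $\sigma_i$, $i\in[n]$, is of one of four types:
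\begin{itemize}
\item a \emph{valley}, when $\sigma_{i-1}>\sigma_i<\sigma_{i+1}$;
\item a \emph{peak}, when $\sigma_{i-1}<\sigma_i>\sigma_{i+1}$;
\item a \emph{double ascent}, when $\sigma_{i-1}<\sigma_i<\sigma_{i+1}$;
\item a \emph{double descent}, when $\sigma_{i-1}>\sigma_i>\sigma_{i+1}$.
\end{itemize}
For $\sigma_0=\sigma_{n+1}=0$, their numbers are written $\V(\sigma)$, $\M(\sigma)$, $\da(\sigma)$ and $\dd(\sigma)$.
\end{defi}

The series to be computed is
\[
P(t):=\sum_{n\geq0}P_{n+1}(u_1,u_2,u_3,u_4|\alpha,\beta;q)\frac{t^n}{[n]_q!},
\]
where $[n]_q!=\prod_{i=1}^n(1+q+\cdots+q^{i-1})$ and
\[
P_n(u_1,u_2,u_3,u_4|\alpha,\beta;q):=\sum_{\sigma\in\Sn_n}
u_1^{\V(\sigma)}u_2^{\M(\sigma)-1}u_3^{\da(\sigma)}u_4^{\dd(\sigma)}
\alpha^{\lma(\sigma)-1}\beta^{\rma(\sigma)-1}q^{\inv(\sigma)}.
\]
All series are formal power series in $t$. The parameters $u_1,\ldots,u_4,\alpha,\beta,q$ are indeterminates, and $x,y$ always satisfy
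\[
x+y=u_3+u_4,\qquad xy=u_1u_2.
\]
In particular, $x$ and $y$ are distinct and nonzero.

At $q=1$, the polynomials $P_n$ are Ji's refinement of the Stirling-Eulerian polynomials of Carlitz and Scoville~\cite{CS}. Ji found their generating function with a context-free grammar; Xu and Zeng~\cite{XZ} gave another derivation.

\begin{thm}[Ji~{\cite[Thm.~1.4]{Ji}}]\label{thm:Ji}
Let $F(x,y;t):=(e^{xt}-e^{yt})/(xe^{yt}-ye^{xt})$. For $q=1$,
\[
P(t)=\big(1+xF(x,y;t)\big)^{\frac{\alpha+\beta}{2}}
\big(1+yF(x,y;t)\big)^{\frac{\alpha+\beta}{2}}
e^{\frac12(\beta-\alpha)(u_4-u_3)t}.
\]
\end{thm}

For general $q$, put $\exp_q(t):=\sum_{n\geq0}t^n/[n]_q!$ and
\[
F(x,y,u,q;t):=u_1\frac{\exp_q((x-u)t)-\exp_q((y-u)t)}{x\exp_q((y-u)t)-y\exp_q((x-u)t)}.
\]
Pan and Zeng~\cite{PZ} (see also Zhuang~\cite{Zh}) showed that $F(x,y,u_4,q;t)$ counts nonempty permutations by inversions and by the four types of letters, with both boundary values equal to $\infty$. The main theorem of~\cite{DLP} expresses $P(t)$ through the two series
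\begin{align*}
G^+(t)&:=\Big[1-(1-q)\,t\alpha\big(u_3+u_2F(x,y,u_4,q;qt)\big)\Big]^{-1},\\
G^-(t)&:=\Big[1-(q-1)\,t\beta\big(u_4+u_2F(x,y,u_3,1/q;t)\big)\Big]^{-1}.
\end{align*}

\begin{thm}[Dong, Lin and Pan~{\cite[Thm.~1.3]{DLP}}]\label{thm:main}
The series $P(t)$ factors as
\begin{equation}\label{eq:main}
P(t)=\prod_{k=0}^{\infty}G^+(q^kt)\,G^-(q^{-k}t).
\end{equation}
\end{thm}

The product~\eqref{eq:main} is formed in two halves, as in~\cite[(2.7) and (2.8)]{DLP}. Precisely, we shall prove that $\prod_kG^+(q^kt)$ converges coefficientwise for $|q|<1$, that $\prod_kG^-(q^{-k}t)$ does so for $|q|>1$, that both limits are series with coefficients rational in $q$, and that these two series multiply to $P(t)$. The halves have to be separated, since the coefficient of $t$ in the product over $0\leq k<N$ is $\alpha u_3(1-q^N)+\beta u_4q(1-q^{-N})$. Our proof also gives a version that converges as it stands.

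\begin{cor}\label{cor:one}
Let $F_k:=F(x,y,u_4,q;q^{k+1}t)$. Then, coefficientwise for $|q|<1$,
\[
P(t)=\prod_{k=0}^{\infty}
\frac{1+(1-q)q^{k+1}t\beta(u_4+u_2F_k)}{1-(1-q)q^{k}t\alpha(u_3+u_2F_k)}.
\]
\end{cor}

The only earlier proof of Theorem~\ref{thm:main} known to us is the original one. It decomposes permutations into basic components, checks that a certain weight is multiplicative, and invokes two theorems of Gessel on $q$-composition together with the theorem of Pan and Zeng. It then reverses permutations to get the second half of the product, and joins the halves by cutting at the greatest letter. We observe that this last step is enough by itself, provided it is made under all four boundary conditions at once. No $q$-composition, basic decomposition or multiplicative function is needed, and the Pan--Zeng formula is proved along the way instead of assumed. The only fact we quote is the inversion interpretation of the $q$-binomial coefficients.

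Section~\ref{sec:2} contains the complete proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:one}. In Section~\ref{sec:3} we read off Theorem~\ref{thm:Ji} from the same equations. Section~\ref{sec:4} discusses the origins of the ideas and a variation proposed in~\cite{DLP}.

\section{Cutting at the greatest letter and proof of Theorem~\ref{thm:main}}\label{sec:2}

\subsection{Cutting at the greatest letter}

We use the $q$-derivative
\[
\delta f(t):=\frac{f(t)-f(qt)}{(1-q)t},
\]
which sends $t^{n+1}/[n+1]_q!$ to $t^n/[n]_q!$. The point of the next definition is that the boundary values also decide which letters count as maxima.

\begin{defi}
Let $a,b\in\{0,\infty\}$. Give each letter of $\sigma$ the weight $u_1$, $u_2$, $u_3$ or $u_4$ according as it is a valley, peak, double ascent or double descent in the word $a\,\sigma\,b$. Multiply this weight by $\alpha$ if the letter exceeds everything to its left, $a$ included, and by $\beta$ if it exceeds everything to its right, $b$ included. Let $\omega_{ab}(\sigma)$ be the product of the weights of the letters of $\sigma$, and put
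\[
W_{ab}(t):=\sum_{n\geq0}\sum_{\sigma\in\Sn_n}\omega_{ab}(\sigma)q^{\inv(\sigma)}\frac{t^n}{[n]_q!}.
\]
We abbreviate $L:=W_{0\infty}$, $R:=W_{\infty0}$ and $H:=W_{\infty\infty}-1$.
\end{defi}

By definition, $L(0)=R(0)=1$, $H(0)=0$ and $\delta W_{00}=u_2\alpha\beta P$.

\begin{lem}\label{lem:cut}
The following equations hold:
\begin{align}
P(t)&=L(t)R(qt),\label{eq:P}\\
\delta L(t)&=\alpha L(t)\big(u_3+u_2H(qt)\big),\label{eq:L}\\
\delta R(t)&=\beta\big(u_4+u_2H(t)\big)R(qt),\label{eq:R}\\
\delta H(t)&=u_1+u_3H(t)+u_4H(qt)+u_2H(t)H(qt).\label{eq:H}
\end{align}
\end{lem}

\begin{proof}
The coefficient of $t^n/[n]_q!$ in $\delta W_{ab}$ is a sum over $\sigma\in\Sn_{n+1}$. Write $\sigma=\lambda\,m\,\rho$ with $m=n+1$. For all other letters, $m$ plays the role of $\infty$, so
\[
\omega_{ab}(\sigma)=\omega_{a\infty}(\lambda)\cdot c\cdot\omega_{\infty b}(\rho),
\]
where $c$, the weight of $m$, depends only on $(a,b)$ and on which of $\lambda,\rho$ are empty:
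\[
\begin{array}{c|cccc}
(a,b)&\text{both empty}&\text{only $\rho$ empty}&\text{only $\lambda$ empty}&\text{neither empty}\\\hline
(0,0)&u_2\alpha\beta&u_2\alpha\beta&u_2\alpha\beta&u_2\alpha\beta\\
(0,\infty)&u_3\alpha&u_3\alpha&u_2\alpha&u_2\alpha\\
(\infty,0)&u_4\beta&u_2\beta&u_4\beta&u_2\beta\\
(\infty,\infty)&u_1&u_3&u_4&u_2
\end{array}
\]
If $A\subseteq[n]$ is the set of letters of $\lambda$ and $|A|=k$, then
\[
\inv(\sigma)=\inv(\lambda)+\inv(\rho)+(n-k)+\iota(A),
\]
where $\iota(A)$ counts the pairs $i>j$ with $i\in A$ and $j\in[n]\setminus A$. Fix the relative orders within $\lambda$ and within $\rho$, which fixes $\omega_{ab}(\sigma)$, and let $A$ vary. By the classical identity $\sum_{|A|=k}q^{\iota(A)}=[n]_q!/([k]_q!\,[n-k]_q!)$ (see~\cite[Prop.~1.3.17]{St}), the terms $q^{\inv(\sigma)}t^n/[n]_q!$ add up to
\[
q^{\inv(\lambda)}\frac{t^k}{[k]_q!}\cdot q^{\inv(\rho)}\frac{(qt)^{n-k}}{[n-k]_q!}.
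\]
So $\lambda$ and $\rho$ can be summed independently. An empty word contributes $1$, the nonempty $\lambda$ contribute $W_{a\infty}(t)-1$, and the nonempty $\rho$ contribute $W_{\infty b}(qt)-1$. The four rows of the table now give the four equations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin by solving~\eqref{eq:H}. The first equality below is the formula of Pan and Zeng.

\begin{lem}\label{lem:H}
$H(t)=F(x,y,u_4,q;t)=F(x,y,u_3,1/q;t)$.
\end{lem}

\begin{proof}
Put $h=u_2H$, $X=\exp_q((x-u_4)t)$ and $Y=\exp_q((y-u_4)t)$, and write $\bar f$ for $f(qt)$. Since $u_3-y=x-u_4$, equation~\eqref{eq:H} gives
\[
\delta h=xy+u_3h+u_4\bar h+h\bar h=(h+x)(\bar h+y)+(x-u_4)(h-\bar h).
\]
Here $h-\bar h=(1-q)t\,\delta h$, while $\delta X=(x-u_4)X$ says that $\bar X/X=1-(1-q)t(x-u_4)$. This proves the first of the identities
\[
(h+x)(\bar h+y)=\frac{\bar X}{X}\,\delta h,\qquad
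(h+y)(\bar h+x)=\frac{\bar Y}{Y}\,\delta h,
\]
and the second follows by exchanging $x$ and $y$. Dividing one by the other, we see that the series
\[
\frac{X\,(h+x)}{Y\,(h+y)}
\]
is unchanged by $t\mapsto qt$. It therefore equals its constant term $x/y$. Solving for $h$ gives $h=xy(X-Y)/(xY-yX)$, which is the first equality.

Replacing $t$ by $t/q$ in~\eqref{eq:H} produces the same equation with $(1/q,u_4,u_3)$ in place of $(q,u_3,u_4)$. As this change does not affect $x$ and $y$, the same computation gives the second equality.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Multiply~\eqref{eq:L} and~\eqref{eq:R} by $(1-q)t$. By Lemma~\ref{lem:H}, they become
\begin{equation}\label{eq:ratio}
G^+(t)=\frac{L(t)}{L(qt)},\qquad G^-(t)=\frac{R(qt)}{R(t)}.
\end{equation}
Hence both halves of the product telescope:
\[
\prod_{k=0}^{N-1}G^+(q^kt)=\frac{L(t)}{L(q^Nt)},\qquad
\prod_{k=0}^{N-1}G^-(q^{-k}t)=\frac{R(qt)}{R(q^{1-N}t)}.
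\]
The series $L$, $R$, $1/L$ and $1/R$ have constant term $1$, and their coefficients are rational in $q$ with poles only at roots of unity. So, as $N\to\infty$, the first product tends coefficientwise to $L(t)$ for $|q|<1$, and the second to $R(qt)$ for $|q|>1$. Finally, $L(t)R(qt)=P(t)$ by~\eqref{eq:P}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:one}}]
By Lemma~\ref{lem:H}, the $k$-th factor is $G^+(q^kt)/G^-(q^{k+1}t)$. By~\eqref{eq:ratio} and~\eqref{eq:P}, this equals $P(q^kt)/P(q^{k+1}t)$. The partial products are thus $P(t)/P(q^Nt)$, and $P(0)=1$.
\end{proof}

\section{A short derivation of Theorem~\ref{thm:Ji}}\label{sec:3}

In~\cite[Sec.~3]{DLP}, Ji's formula is recovered by rewriting~\eqref{eq:main} with $q$-integrals and passing to a limit. The coefficients in Lemmas~\ref{lem:cut} and~\ref{lem:H} have no pole at $q=1$, so we can simply substitute.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:Ji}}]
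At $q=1$ the operator $\delta$ is the usual derivative. Lemma~\ref{lem:H} gives $h:=u_2H=xyF(x,y;t)$, and~\eqref{eq:H} reads $h'=(h+x)(h+y)$. Hence
\[
Q:=(1+h/y)(1+h/x)=\big(1+xF(x,y;t)\big)\big(1+yF(x,y;t)\big)
\]
satisfies $Q'/Q=2h+u_3+u_4$. By~\eqref{eq:P}--\eqref{eq:R},
\[
\frac{P'}{P}=\alpha(u_3+h)+\beta(u_4+h)
=\frac{\alpha+\beta}{2}\cdot\frac{Q'}{Q}+\frac{(\beta-\alpha)(u_4-u_3)}{2}.
\]
Integrating, with $P(0)=Q(0)=1$, gives the theorem.
\end{proof}

\section{Concluding remarks}\label{sec:4}

The tools used above are classical; our contribution is to show that so few of them suffice. Cutting at an extreme letter is the standard way to count alternating permutations. The series $L$ and $R$, the factorization~\eqref{eq:P} and its $q$-binomial argument appear in~\cite{DLP}. Iterating a first-order $q$-difference equation is also the idea behind Gessel's product formula~\cite{Ge}. Equation~\eqref{eq:H} is a $q$-Riccati equation of a familiar kind, for which we claim no priority: Chow~\cite{Ch} studied such a recurrence for descents and inversions, and the quotient $(h+x)/(h+y)$ is the usual device for Riccati equations with constant coefficients. For $u_1=u_2=\alpha=\beta=1$ and $u_3=u_4=0$, equations~\eqref{eq:L}--\eqref{eq:H} are, after rescaling $t$, the derivative formulas for the $q$-tangent and the two $q$-secants given by Foata and Han~\cite{FH}; see also~\cite[Prop.~2.2]{HJX}.

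Dong, Lin and Pan~\cite[Sec.~5]{DLP} asked for the generating function of a variation $\tilde P_n$, to which the compositional formula does not apply. It is the case $q=1$ of
\[
\tilde P_n(q):=u_1^{-1}\sum_{\sigma\in\Sn_n}\omega_{\infty\infty}(\sigma)\,
\alpha^{\lma(\sigma)-1}\beta^{\rma(\sigma)-1}q^{\inv(\sigma)}.
\]
The same cut reduces this question to two integrals. Let $\tilde L$ (resp., $\tilde R$) be obtained from $H$ by giving each $\sigma$ the extra factor $\alpha^{\lma(\sigma)}$ (resp., $\beta^{\rma(\sigma)}$). Since $\lma(\lambda m\rho)=\lma(\lambda)+1$ and $\rma(\lambda m\rho)=\rma(\rho)+1$, the last row of the table yields
\begin{align*}
u_1\sum_{n\geq0}\tilde P_{n+1}(q)\frac{t^n}{[n]_q!}
&=u_1+u_3\tilde L(t)+u_4\tilde R(qt)+u_2\tilde L(t)\tilde R(qt),\\
\delta\tilde L(t)&=\alpha\big(u_1+u_4H(qt)\big)+\alpha\tilde L(t)\big(u_3+u_2H(qt)\big),\\
\delta\tilde R(t)&=\beta\big(u_1+u_3H(t)\big)+\beta\big(u_4+u_2H(t)\big)\tilde R(qt).
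\end{align*}
The last two equations are inhomogeneous versions of~\eqref{eq:L} and~\eqref{eq:R}. Applying the quotient rules $g\bar g\,\delta(f/g)=g\,\delta f-f\,\delta g=\bar g\,\delta f-\bar f\,\delta g$ to $\tilde L/L$ and $\tilde R/R$, we obtain
\[
\tilde L(t)=\alpha L(t)\int_0^t\frac{u_1+u_4H(qz)}{L(qz)}\,d_qz,\qquad
\tilde R(t)=\beta R(t)\int_0^t\frac{u_1+u_3H(z)}{R(z)}\,d_qz,
\]
where $\int_0^tf(z)\,d_qz$ is the series without constant term whose $q$-derivative is $f$. We have not evaluated these integrals in closed form.

\begin{thebibliography}{99}

\bibitem{CS} L. Carlitz and R. Scoville, Generalized Eulerian numbers: combinatorial applications, J. Reine Angew. Math., \textbf{265} (1974), 110--137.

\bibitem{Ch} C.-O. Chow, A recurrence relation for the ``inv'' analogue of $q$-Eulerian polynomials, Electron. J. Combin., \textbf{17} (2010), \#N22.

\bibitem{DLP} Y. Dong, Z. Lin and Q. Pan, A $q$-analog of the Stirling-Eulerian polynomials, arXiv:2404.09777.

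\bibitem{FH} D. Foata and G.-N. Han, Multivariable tangent and secant $q$-derivative polynomials, Mosc. J. Comb. Number Theory, \textbf{2} (2012), 34--84.

\bibitem{Ge} I.M. Gessel, A $q$-analog of the exponential formula, Discrete Math., \textbf{40} (1982), 69--80.

\bibitem{HJX} G.-N. Han, K.Q. Ji and H. Xiong, $q$-Derivative grammar, arXiv:2604.23959.

\bibitem{Ji} K.Q. Ji, The $(\alpha,\beta)$-Eulerian polynomials and descent-Stirling statistics on permutations, arXiv:2310.01053.

\bibitem{PZ} Q. Pan and J. Zeng, A $q$-analogue of generalized Eulerian polynomials with applications, Adv. in Appl. Math., \textbf{104} (2019), 85--99.

\bibitem{St} R.P. Stanley, \emph{Enumerative Combinatorics}, Vol.~1, Cambridge University Press, Cambridge, 1997.

\bibitem{XZ} C. Xu and J. Zeng, Gamma positivity of variations of $(\alpha,t)$-Eulerian polynomials, arXiv:2404.08470.

\bibitem{Zh} Y. Zhuang, Eulerian polynomials and descent statistics, Adv. in Appl. Math., \textbf{90} (2017), 86--144.

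\end{thebibliography}

\end{document}
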